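# Finite Dominating Sets for the Ordered Gradual Covering Location Problem with Piecewise Convex Decay and Nonnegative Modeling Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Finite Dominating Sets (FDS) for the $p$-facility Ordered Gradual Covering Location Problem (OGCLP) on a network with $n$ nodes. The discretization theorem of Berman, Kalcsics, Krass and Nickel requires continuous convex decay functions and a nonnegative modeling vector with a single descent, and its candidate set can be infinite. We prove that, for every $p$ and arbitrary left-continuous piecewise convex decay functions, one finite set is dominating for all nonnegative modeling vectors. Its size is bounded independently of the shape of the convex pieces. For fixed $p$, continuous convex decay functions and one descent at position $b$, the worst-case size of a smallest FDS is $\binom nb$ up to a factor polynomial in $n$. When the pieces come from a fixed family of formulas, such as exponentials or powers, we give an explicit FDS that has polynomial size if either $p$ or the number of descents is bounded. Finally, among left-continuous decay functions that are piecewise twice continuously differentiable, piecewise convexity is both necessary and sufficient for every instance to have an FDS.

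**Keywords:** Gradual Covering, Ordered Median Function, Network Location, Finite Dominating Set

## 1 Introduction

This paper asks which coverage decay functions allow the ordered gradual covering problem to be reduced to a discrete problem, and how many candidate sites the reduction needs.

In a gradual cover model [4], the coverage of a customer is a non-increasing function of the distance to the closest facility. The OGCLP, introduced by Berman, Kalcsics, Krass and Nickel [3], sorts the coverages, multiplies the $j$-th smallest by a modeling weight $\lambda_j$, and maximizes the sum. Facilities may lie anywhere on the edges. One therefore looks for a Finite Dominating Set, that is, a finite set of sites known in advance to contain an optimal solution (see [9] for the classical results). As in [3], one set should serve a whole class of modeling vectors.

For several facilities, the difficulty depends on the *descents* of $\lambda$, the positions $b$ with $\lambda_b>\lambda_{b+1}$. Berman et al. treat continuous convex decay functions and nonnegative vectors with at most one descent. Their theorem adapts results of Kalcsics, Nickel and Puerto [11] and Kalcsics [10] on the Ordered Median Problem, which corresponds to linear decay. In that linear setting, Tang, Cheng and Ng [14] also treat a special class of vectors, and Rodríguez-Chía et al. [13] give an FDS for two facilities and general nonnegative weights. Puerto and Rodríguez-Chía [12] show that the general multi-facility problem has no FDS of polynomial size. For unordered planar models, He, Cheng and Dong [8] relate the shape of the decay to the concavity of the objective.

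Nonlinear decay raises two further difficulties. Two convex coverage functions may meet infinitely often, so a candidate set built from their intersections need not be finite. Moreover, moving facilities so that tied customers stay tied traces a curve, along which the objective need not be convex.

We overcome both with one observation: an optimal solution has a short combinatorial description such that *every* solution matching the description is optimal. The multiplier argument behind it has a counterpart in the theory of lattices, where a eutactic lattice minimizes the Hermite invariant on its minimal class (Bergé and Martinet [2]; see also Bavard [1]). For nonnegative modeling vectors and left-continuous decay functions we obtain the following results.

* An FDS exists for all piecewise convex decay functions, any number of facilities and any number of descents (Theorem 2.1). Nothing is assumed about smoothness or the number of intersections.
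* Suppose each decay function has at most $K$ convex pieces, taken from a fixed family of formulas. On a network with $m$ edges, an explicit set of $O(Km^{h+1}n^{2h+1})$ points is then dominating for all vectors with at most $k$ descents. Here $h=\min\{k,p\}$, and the constant depends on $h$ and the family (Theorems 3.1 and 3.2).
* For fixed $p$, one descent and general continuous convex decay functions, the bound of Theorem 2.1 is tight up to a polynomial factor (Theorem 4.1).
* If a decay function is twice continuously differentiable near a point where its second derivative is negative, then some instance using only this function has no FDS (Theorem 4.2).

Section 1.1 fixes the notation, and Section 1.2 illustrates the two difficulties. The general FDS is derived in Section 2 and the explicit one in Section 3. Section 4 contains the lower bounds, and Section 5 concludes.

### 1.1 Preliminaries

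Let $G=(V,E)$ be a connected simple undirected graph with positive edge lengths, nodes $v_1,\dots,v_n$ and $m\ge1$ edges. We also write $G$ for the set of all points of the network, and we identify each edge with a real interval of the same length. The distance from $v_i$ to $x\in G$ is $d_i(x)$.

Node $v_i$ has a weight $w_i\ge0$ and a non-increasing *decay function* $f_i:[0,\infty)\to[0,1]$, equal to $1$ on $[0,l_i]$ and to $0$ beyond $u_i$. Its *coverage function* is $c_i(x)=w_if_i(d_i(x))$.

**Definition 1.1 (Piecewise convex decay).** *A decay function is piecewise convex with at most $K$ pieces if it is left-continuous and there are at most $K$ radii, one of them $0$, with the following property. On each open interval into which the radii divide $(0,\infty)$, the function is convex and either constant or strictly decreasing.*

The last condition can always be met by splitting a convex piece once. Every decay function that is continuous and convex on $[l_i,u_i]$ qualifies with $K=3$; we call such functions *continuous convex*. The stepwise and piecewise linear functions of [3] qualify as well.

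For $y\in\mathbb R^n$ with sorted entries $y_{(1)}\le\dots\le y_{(n)}$ and a modeling vector $\lambda\ge0$, put
$$\Omega(y)=\sum_{j=1}^n\lambda_j\,y_{(j)}.$$
Raising one entry of $y$ by $\varepsilon\ge 0$ lowers no sorted entry and raises their total by $\varepsilon$. Hence, with $\mathbf e_i$ the $i$-th unit vector,
$$\varepsilon\min_j\lambda_j\le\Omega(y+\varepsilon\mathbf e_i)-\Omega(y)\le\varepsilon\max_j\lambda_j.\tag{1}$$

Let $1\le p\le n$. A *solution* is a tuple $X=(x_1,\dots,x_p)\in G^p$, and $c_i(X)=\max_jc_i(x_j)$. The OGCLP is to maximize
$$g(X)=\Omega(c_1(X),\dots,c_n(X)).$$
For left-continuous decay functions, $g$ is upper semicontinuous, so the optimal solutions form a nonempty compact set. We allow facilities to coincide. By (1), duplicates can be moved to unused nodes without loss.

The *allocation* of $X$ maps each $i$ to the index of the facility closest to $v_i$, with ties resolved in favor of the smallest index.

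**Definition 1.2 (Dominating sets).** *A set $D\subset G$ is dominating for a class $\Lambda$ of modeling vectors if, for every $\lambda\in\Lambda$, some optimal solution lies in $D^p$.*

For $\Delta=\{b_1<\dots<b_k\}\subset\{1,\dots,n-1\}$, let $\Lambda^\Delta$ be the class of nonnegative vectors whose descents all lie in $\Delta$. Put $b_0=0$ and $b_{k+1}=n$. The positions $b_t+1,\dots,b_{t+1}$ form *block* $t$, for $t=0,\dots,k$. Define
$$M(\Delta)=\frac{n!}{\prod_{t=0}^k(b_{t+1}-b_t)!}.$$
Thus $M(\{b\})=\binom nb$, and $\Delta=\{1,\dots,n-1\}$ gives the class of all nonnegative vectors.

On an edge, $d_i$ is the minimum of two affine functions with slopes $1$ and $-1$. It takes each value at most twice and has at most one kink, called a *bottleneck point*. For piecewise convex decay functions, let $B$ consist of the nodes, the bottleneck points, and the points $x$ at which $d_i(x)$ is a radius of $f_i$ for some $i$. The components of $G\setminus B$ are open subedges, which we call *cells*.

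Each edge has at most $n(2K+1)$ interior points in $B$, so there are at most $8mnK$ cells and points of $B$ altogether. On a cell, each $d_i$ is affine, and each $c_i$ is convex, continuous, and either constant or strictly monotone.

### 1.2 Relationship to the Known Discretization

An *equilibrium* is a boundary point of a set $\{x:c_i(x)=c_{i'}(x)\}$. Theorem 3.2 of [3] concerns continuous convex decay functions and one descent. It collects the coverage values, called *ranges*, that occur at equilibria, at nodes, and at distance $l_i$ from a node $v_i$. Its candidates are the points at which some coverage function equals a range.

**Example 1.1** *Take the path $v_1,v_2,v_3$ with unit lengths and weights, and let $x\in[0,1]$ be the distance from $v_2$ on $[v_2,v_3]$. Let $f_2(x)=(1-x)^2$. Let $l_1=1$, and let $f_1(1+x)$ interpolate $(1-x)^2$ linearly between the points $1-2^{-j}$, $j\ge0$. Both functions are continuous convex, and every interpolation point is an equilibrium. The candidate set is therefore infinite.*

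**Example 1.2** *Suppose two nodes have coverages $x_1^2$ and $x_2$ and occupy adjacent positions with modeling weights $1$ and $0$. Suppose the other nodes contribute $x_1-2x_2$ plus a constant. Along the tie $x_2=x_1^2$, the objective is $x_1-x_1^2$ plus a constant. This is strictly concave, so we cannot argue by moving along a tie to one of its ends.*

## 2 Piecewise Convex Decay Functions

**Theorem 2.1** *Let all $f_i$ be piecewise convex with at most $K$ pieces, let $1\le p\le n$, and let $\Delta\subset\{1,\dots,n-1\}$. Then there is a dominating set for $\Lambda^\Delta$ with at most*
$$M(\Delta)\,(16\,mn^6K)^p$$
*points. It can be chosen inside any given dominating set for $\Lambda^\Delta$, finite or not. In particular, one finite set is dominating for all nonnegative modeling vectors.*

The proof rests on a lemma, for which we need some notation.

A *labeling* is a map $\beta:\{1,\dots,n\}\to\{0,\dots,k\}$ that takes each value $t$ exactly $b_{t+1}-b_t$ times. There are $M(\Delta)$ labelings. A vector $y$ *respects* $\beta$ if $y_i\le y_{i'}$ whenever $\beta(i)<\beta(i')$.

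A number $r$ is a *critical level* of $y$ if $y_{(b)}=y_{(b+1)}=r$ for some $b\in\Delta$. The set $\{i:y_i=r\}$ is then a *critical class*. There are at most $k$ critical levels. If $y$ respects $\beta$ and $\beta(i)<\beta(i')$, then $y_i\le y_{(b)}\le y_{(b+1)}\le y_{i'}$ for $b=b_{\beta(i)+1}$. Consequently,
$$y_i<y_{i'},\quad\text{or } i \text{ and } i' \text{ lie in the same critical class.}\tag{2}$$

For a permutation $\sigma$, define $\mu^\sigma\in\mathbb R^n$ by $\mu^\sigma_{\sigma(j)}=\lambda_j$. Let $\beta^\sigma$ be the labeling that assigns to $\sigma(j)$ the block of position $j$. If $y$ respects $\beta^\sigma$, then $y$ can be sorted by rearranging $\sigma$ within blocks. A vector $\lambda\in\Lambda^\Delta$ is non-decreasing on each block, so the rearrangement inequality [7] gives
$$\Omega(y)\ge\mu^\sigma\cdot y\qquad\text{whenever } y \text{ respects } \beta^\sigma.\tag{3}$$

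**Definition 2.1 (Patterns).** *A pattern $(F,a,\beta,Q)$ consists of*

* *a product $F=F_1\times\dots\times F_p$, where each $F_j$ is a cell or a single point of $B$;*
* *a map $a$ that is the allocation of some solution in $F$;*
* *a labeling $\beta$;*
* *a set $Q$ of at most $p$ pairs of node indices.*

*For $X\in F$, put $y_i(X)=c_i(x_{a(i)})$. We say that $X\in F$ fits the pattern if $y(X)$ respects $\beta$ and $y_i(X)=y_{i'}(X)$ for all $(i,i')\in Q$.*

This definition does not involve $\lambda$. A fitting solution need not have $a$ as its own allocation, but (1) always gives $g(X)\ge\Omega(y(X))$.

**Lemma 2.1** *Let all $f_i$ be piecewise convex, let $\lambda\in\Lambda^\Delta$, and let $X^*$ be optimal, with allocation $a$ and coverage vector $y^*$. Then $X^*$ fits a pattern $(F,a,\beta,Q)$ such that each pair of $Q$ lies within a critical class of $y^*$, and every solution fitting the pattern is optimal.*

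**Proof**
Let $F$ be the product containing $X^*$, so that $y(X^*)=y^*$. Fix a permutation that sorts $y^*$. Let $\mathcal S$ consist of all permutations obtained from it by permuting nodes within critical classes, and put
$$P=\operatorname{conv}\{\mu^\sigma:\sigma\in\mathcal S\}.$$
Every $\sigma\in\mathcal S$ sorts $y^*$. Hence every $\mu\in P$ satisfies $\mu\ge0$ and $\mu\cdot y^*=g(X^*)$.

If $F_{a(i)}$ is a cell, let $s_i$ be a subgradient of $c_i$ on that cell at $x^*_{a(i)}$. Otherwise put $s_i=0$. Define a linear map $A:\mathbb R^n\to\mathbb R^p$ by
$$(A\mu)_j=\sum_{i:\,a(i)=j}\mu_is_i.$$
By convexity,
$$\mu\cdot y(X)\ \ge\ g(X^*)+(X-X^*)\cdot A\mu\qquad(X\in F,\ \mu\in P).\tag{4}$$

*Step 1: some $\mu\in P$ satisfies $A\mu=0$.* Otherwise, separating $0$ from the polytope $A(P)$ gives $\delta\in\mathbb R^p$ with $\delta\cdot A\mu>0$ for all $\mu\in P$. Whenever $F_j$ is a point, $(A\mu)_j=0$, so we may take $\delta_j=0$. For small $\varepsilon>0$, the solution $X=X^*+\varepsilon\delta$ lies in $F$, and $y(X)$ retains all strict inequalities between entries of $y^*$.

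Choose $\sigma\in\mathcal S$ that sorts $y(X)$ within each critical class of $y^*$. By (2), applied to $y^*$, the vector $y(X)$ respects $\beta^\sigma$. Now (3) and (4) give
$$g(X)\ge\mu^\sigma\cdot y(X)\ge g(X^*)+\varepsilon\,\delta\cdot A\mu^\sigma>g(X^*),$$
a contradiction.

*Step 2: choice of $\beta$ and $Q$.* Let $\mu$ be an extreme point of $P\cap\ker A$. Let $P'$ be the face of $P$ containing $\mu$ in its relative interior, and let $W$ be the span of the differences of points of $P'$. Since $\mu$ is extreme, $W\cap\ker A=\{0\}$, and so $\dim W\le p$.

The face $P'$ is the set of maximizers over $P$ of the scalar product with some $z\in\mathbb R^n$. Split each critical class into *groups* on which $z$ is constant. Let $\mu^\sigma\in P'$, and let $i,i'$ lie in one critical class with $z_i<z_{i'}$. Then $\mu^\sigma_i\le\mu^\sigma_{i'}$, since otherwise exchanging these entries would increase $z\cdot\mu^\sigma$. It follows that all vectors $\mu^\sigma\in P'$ have the same multiset of entries on each group.

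Any two of these vectors are therefore connected by transpositions within groups. Each such transposition stays in $P'$ and changes the vector by a multiple of some $\mathbf e_i-\mathbf e_{i'}$. Since $P'$ is the convex hull of the vectors $\mu^\sigma$ it contains, $W$ has a basis of vectors $\mathbf e_i-\mathbf e_{i'}$ with $i,i'$ in a common critical class.

Let $Q$ be the set of pairs in this basis. Choose $\sigma\in\mathcal S$ with $\mu^\sigma\in P'$, and put $\beta=\beta^\sigma$. Then $|Q|\le p$, and $X^*$ fits $(F,a,\beta,Q)$.

*Step 3: fitting solutions are optimal.* Let $X$ fit this pattern. The equalities in $Q$ say that $y(X)$ is orthogonal to $W$, and $\mu-\mu^\sigma\in W$. Using (3), (4) and $A\mu=0$, we obtain
$$g(X)\ge\Omega(y(X))\ge\mu^\sigma\cdot y(X)=\mu\cdot y(X)\ge g(X^*).\qquad\square$$

The lemma also resolves Example 1.2: a strict maximum along the tie in that example can never be an optimal solution.

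**Proof of Theorem 2.1**
Let $D_0$ be dominating for $\Lambda^\Delta$; for instance, $D_0=G$. For each pattern that is fitted by a solution in $D_0^p$, select one such solution. Let $D$ be the set of all points used by the selected solutions.

Given $\lambda\in\Lambda^\Delta$, apply Lemma 2.1 to an optimal solution in $D_0^p$. The solution selected for the resulting pattern is optimal, so $D$ is dominating.

It remains to count patterns. There are at most $(8mnK)^p$ choices of $F$, exactly $M(\Delta)$ choices of $\beta$, and at most $n^{2p}$ choices of $Q$. For given $F$, the allocation is determined by the signs of the $H=n\binom p2$ affine functions $d_i(x_j)-d_i(x_{j'})$ in at most $p$ variables. By the standard bound on the faces of a hyperplane arrangement, the number of sign vectors is at most
$$\sum_{t=0}^p2^t\binom Ht\le(2H+1)^p\le n^{3p}.$$
Each pattern contributes at most $p\le2^p$ points, which gives the stated bound. $\square$

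For example, the candidate set of [3] always contains an FDS for $\Lambda^{\{b\}}$ with at most $\binom nb(48mn^6)^p$ points, even when it is itself infinite.

## 3 An Explicit Dominating Set

Theorem 2.1 selects one representative per pattern. We now describe a dominating set directly, extending the ranges and extreme points of [11] and [3].

**Definition 3.1 (Extreme points and links).** *For $r\in\mathbb R$, let $EP(r)$ be the set of points $x\notin B$ such that $c_i(x)=r$ for some $c_i$ that is not constant on the cell of $x$. For $R\subset\mathbb R$, put $EP(R)=\bigcup_{r\in R}EP(r)$.*

*A link is a map $T=c_{i'}\circ(c_i|_C)^{-1}$, where $C$ is a cell on which neither $c_i$ nor $c_{i'}$ is constant.*

A link is a homeomorphism between two open intervals. If $x\in EP(r)$ by way of $c_i$, then $f_i$ is strictly decreasing near $d_i(x)$, so $i$ and $r$ determine this distance. Hence $|EP(r)|\le2mn$, and $r$ has at most $2mn^2$ images under links.

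**Definition 3.2 (Ranges).** *The set $BR$ of basic ranges consists of the values $c_i(x)$ with $x\in B$, together with the values of coverage functions on cells where they are constant.*

*The set $CR_q$ of cyclic ranges of order $q$ consists of the numbers $r$ that are fixed by some composition of $q$ links which is not the identity on any neighborhood of $r$.*

*Put $R_0=\emptyset$ and, for $q\ge1$,*
$$R_q=R_{q-1}\cup BR\cup CR_q\cup\{T(r): r\in R_{q-1},\ T\text{ a link defined at } r\}.$$

Cyclic ranges of order one are coverage values at equilibria. For linear decay, those of order two correspond to the pairs of simultaneous ties used for two facilities in [13].

**Theorem 3.1** *Let all $f_i$ be piecewise convex, and let $h=\min\{k,p\}$. Then $B\cup EP(R_h)$ is dominating for the nonnegative modeling vectors with at most $k$ descents.*

**Proof**
Let $\Delta$ be the set of descents of $\lambda$. Choose a product of $p$ closed edges that contains an optimal solution. By compactness, it contains a lexicographically smallest optimal solution $X^*$. Take $a$, $y^*$ and the pattern from Lemma 2.1. Suppose that $x^*_{j_0}\notin B\cup EP(R_h)$.

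Call $i$ *active* if $x^*_{a(i)}$ lies in a cell on which $c_i$ is not constant. If $i$ is not active, then $y_i^*\in BR$.

Form an undirected bipartite multigraph on the $p$ facilities and the at most $k$ critical levels of $y^*$. Each active $i$ in a critical class contributes an *arc* between facility $a(i)$ and level $y_i^*$. Let $\Gamma$ be the component containing $j_0$. All facilities of $\Gamma$ lie in cells, and passing from a level through a facility to a level applies a link. By the choice of $j_0$,
$$\text{no level adjacent to } j_0 \text{ belongs to } R_h.\tag{5}$$

*Step 1: if $y_i^*$ is a level of $\Gamma$, then $i$ is active.* Otherwise this level lies in $BR\subset R_1$. A simple path from it to $j_0$ contains equally many levels and facilities, say $q$ of each, so $q\le h$. Its last level lies in $R_q$, contradicting (5).

*Step 2: around every simple cycle of $\Gamma$, the composition of the links is the identity near the starting level.* Two parallel arcs count as a cycle. Suppose the claim fails for a cycle with $q$ levels and $q$ facilities. Changing the starting level conjugates the composition by a local homeomorphism, so all levels of the cycle lie in $CR_q\subset R_q$. Since $q\le h$, (5) shows that $j_0$ is not on the cycle.

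Take a shortest path from the cycle to $j_0$, and let $q'$ be the number of its levels outside the cycle. Each of them is followed by a facility outside the cycle, so $q+q'\le h$. The level preceding $j_0$ is obtained from a level of the cycle by $q'$ links. It therefore lies in $R_{q+q'}$, again contradicting (5).

*Step 3: moving the component.* Root a spanning tree of $\Gamma$ at $j_0$, and put $x_{j_0}(\theta)=x^*_{j_0}+\theta$. Proceeding away from the root, impose
$$c_i(x_j(\theta))=r(\theta)\tag{6}$$
for each tree arc $i$ joining a facility $j$ and a level $r$, keeping each facility in its cell. For small $|\theta|$, this defines continuous, strictly monotone functions $x_j(\theta)$ and $r(\theta)$, which take the original values at $\theta=0$. Each remaining arc closes a simple cycle with the tree. By Step 2, it also satisfies (6) for small $|\theta|$.

Leave the facilities outside $\Gamma$ in place, and call the resulting solution $X(\theta)$. Every critical class of $y^*$ stays tied in $y(X(\theta))$. For levels in $\Gamma$, this follows from Step 1 and (6). For the other critical levels, each node of the class is inactive or allocated to an unmoved facility, so its entry does not change.

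Strict inequalities between entries of $y^*$ persist for small $|\theta|$. By (2) and the choice of $Q$, the solution $X(\theta)$ fits the pattern, so it is optimal. But the facility of $\Gamma$ with the smallest index moves strictly monotonically. For one sign of $\theta$, the solution $X(\theta)$ is thus lexicographically smaller than $X^*$, a contradiction. $\square$

For arbitrary convex pieces this set may be infinite, in which case Theorem 2.1 extracts an FDS from it. For the usual decay functions it is already finite, as we show next.

### 3.1 Parametric Families of Decay Functions

Call a family $\Phi$ of functions $t\mapsto\varphi(t,\eta)$, $\eta\in\mathbb R^d$, *tame* if $\varphi$ is first-order definable in $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$. Any finite list of formulas built from arithmetic operations, $\exp$, $\log$ and real parameters gives a tame family. Examples are polynomials of bounded degree, $\eta_1+\eta_2e^{-\eta_3t}$, and $\eta_1+\eta_2(\eta_3\pm t)^{\eta_4}$.

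We use the following consequence of Wilkie's theorem [15] and uniform finiteness in o-minimal structures [6, Chapter 3].

> If $Z\subset\mathbb R^{d'}\times\mathbb R$ is definable in $\mathbb R_{\exp}$, then there is an integer $s$ such that every fiber $\{r:(\zeta,r)\in Z\}$ is a union of at most $s$ points and intervals.

**Theorem 3.2** *Let $\Phi$ be tame. Let all $f_i$ be piecewise convex with at most $K$ pieces, each non-constant piece being the restriction of a member of $\Phi$. Then*
$$|B\cup EP(R_h)|=O(K\,m^{h+1}n^{2h+1}),$$
*where the constant depends only on $h$ and $\Phi$.*

**Proof**
We first bound $|CR_q|$. For each $r\in CR_q$, fix a composition that witnesses this. It gives indices $i_t,i'_t$ and points $x_t$ in cells, for $t=1,\dots,q$, with
$$r=c_{i_1}(x_1),\qquad c_{i'_t}(x_t)=c_{i_{t+1}}(x_{t+1})\quad(t<q),\qquad c_{i'_q}(x_q)=r.\tag{7}$$

The bottleneck points of $d_{i_t}$ and $d_{i'_t}$ cut the edge of $x_t$ into at most three subedges. The *route* of $r$ records, for each $t$, the two indices and the subedge containing $x_t$. There are at most $(3mn^2)^q$ routes. The *piece vector* of $r$ records which pieces of the decay functions contain the $2q$ distances $d_{i_t}(x_t)$ and $d_{i'_t}(x_t)$.

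Fix a route, and compare two cyclic ranges $r<r'$ on it. All the distances involved lie in strictly decreasing pieces, so a larger coverage is equivalent to a smaller distance. On each subedge, the two distance functions are affine with slopes $\pm1$ fixed by the route. Following (7) from left to right, we see that each of the $2q$ distances changes in a direction determined by the route alone. Each entry of the piece vector is thus monotone in $r$, and at most $2qK$ piece vectors occur on the route.

Now fix the piece vector too. Let $I_t$ be the open part of the $t$-th subedge on which both distances lie in the recorded pieces. On $I_t$, both coverage functions are strictly monotone and have the form $x\mapsto w\,\varphi(\alpha\pm x,\eta)$. Consider the set of $r$ for which (7) has a solution in $I_1\times\dots\times I_q$. It is a fiber of a definable set that depends only on $q$ and $\Phi$. Hence it is a union of at most $s=s(q,\Phi)$ points and intervals.

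Near each cyclic range under consideration, this set coincides with the fixed-point set of the witnessing composition. The cyclic range therefore belongs to the set but not to its interior, and there are at most $2s$ such points. Altogether,
$$|CR_q|\le4qsK(3mn^2)^q.$$

Since $|BR|\le8mn^2K$ and
$$|R_q|\le(1+2mn^2)|R_{q-1}|+|BR|+|CR_q|,$$
induction gives $|R_h|=O(K(mn^2)^h)$. Finally, $|EP(R_h)|\le2mn|R_h|$ and $|B|\le 8mnK$. $\square$

Consider, for instance, exponential decay with node-dependent rates, weights and radii. Then $O(m^3n^5)$ points suffice for two facilities and all nonnegative modeling vectors. The same points suffice for any number of facilities and all nonnegative vectors with at most two descents.

### 3.2 The Conditional Case

Suppose facilities already operate at the points of a finite set $C$. This replaces $f_i(t)$ by $f_i(\min\{t,d_i(C)\})$, which is non-increasing and piecewise convex with at most $K+1$ pieces. The proofs above never use the fact that $f_i$ vanishes beyond $u_i$. Theorems 2.1, 3.1 and 3.2 therefore hold for the conditional problem, with $K+1$ in place of $K$.

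## 4 Lower Bounds

We construct single-facility instances and transfer them to any $p$ by the following lemma.

**Lemma 4.1** *Consider a single-facility instance and a bounded set $\Lambda$ of nonnegative modeling vectors with last entry at least $1$. Suppose each $\lambda\in\Lambda$ has a unique optimal location $\xi(\lambda)$, and that this location is not a node. Let $p\ge2$, let $f$ be a decay function, and extend each $\lambda$ by $p-1$ copies of its last entry.*

*Then a path of $p-1$ new nodes with decay function $f$ can be attached to any given node so that, for each $\lambda\in\Lambda$, every optimal $p$-facility solution contains $\xi(\lambda)$.*

**Proof**
Let the instance have $n_0$ nodes, largest weight $\bar w$ and objective $g_0$. Let $L\ge1$ bound all entries of the vectors in $\Lambda$. Give the new nodes a weight $\omega>L(n_0+1)\bar w$. Make the new edges so long that a facility giving positive coverage to a new node gives none to any other node.

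Let $\tau\ge1$ be the last entry of $\lambda$. Locating at the new nodes and at $\xi(\lambda)$ yields $\tau(p-1)\omega+g_0(\xi(\lambda))$. If some new node has coverage zero, then at most $p-2$ coverages exceed $\bar w$, so
$$g\le\tau(p-2)\omega+L(n_0+1)\bar w<\tau(p-1)\omega.$$
An optimal solution thus devotes $p-1$ facilities to the new nodes.

If $x$ is its remaining facility, then by (1) its value is at most $\tau(p-1)\omega+g_0(x)$. For $g_0$, no point of the new path is better than the node where the path is attached. Hence $x=\xi(\lambda)$. $\square$

Note that extending $\lambda$ in this way creates no descent.

### 4.1 Convex Decay Functions and a Single Descent

**Theorem 4.1** *Let $p\ge1$ and $1\le b<n-p$. There is a path network with $n$ nodes and continuous convex decay functions on which every dominating set for $\Lambda^{\{b\}}$ has at least $\binom{n-p}{b}-1$ points.*

The construction is a recursive doubling, a device familiar from lower bounds in parametric optimization such as [5]. A *peak* of a function $S$ on a compact interval is an interior point that is the unique maximizer of $S(x)+\tau x$ for some real $\tau$.

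**Lemma 4.2** *For each $q\ge1$ there are continuous, convex, piecewise linear functions $\varphi_1,\dots,\varphi_q$ on an interval $[0,Z]$ such that, for every $b\in\{0,\dots,q\}$, the sum $S_b(x)$ of the $b$ smallest values $\varphi_i(x)$ has at least $\binom qb-1$ peaks.*

**Proof**
There is nothing to prove for $b=0$ or $b=q$, which settles $q=1$. Suppose $q-1$ functions have been constructed, with sums $S_b$. On $[-Z,Z]$ put
$$\psi_i(x)=\varphi_i(|x|)+\gamma|x|\quad(i<q),\qquad\psi_q(x)=\kappa x.$$
Fix $\gamma$ large enough to make every $\psi_i$ convex. The slope $\kappa$ will be chosen last.

Let $U_b(x)=S_b(|x|)+b\gamma|x|$. For $1\le b\le q-1$, the sum of the $b$ smallest new values is
$$S'_b(x)=\min\{U_b(x),\ U_{b-1}(x)+\kappa x\}.$$
For large $\kappa$ it has three kinds of peaks.

1. Let $\xi$ be a peak of $S_b$. For a suitable $\tau$, it is the unique maximizer of $U_b(x)+\tau x$ on $[0,Z]$. Since $\xi>0$, by continuity it remains so on $[-\delta,Z]$ for some $\delta>0$. We have $S'_b\le U_b$, with equality at $\xi$ for large $\kappa$. On $[-Z,-\delta]$, the function $S'_b$ tends uniformly to $-\infty$ as $\kappa\to\infty$. So $\xi$ is a peak of $S'_b$ for large $\kappa$.

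2. We have $S'_b(-x)+\kappa x=\min\{U_{b-1}(x),\,U_b(x)+\kappa x\}$. The same argument shows that, for each peak $\xi$ of $S_{b-1}$, the point $-\xi$ is a peak of $S'_b$ for large $\kappa$.

3. For large $\kappa$, the function $S'_b(x)-\kappa x/2$ is the minimum of a strictly decreasing and a strictly increasing function. They cross where $\kappa x=U_b(x)-U_{b-1}(x)$. This crossing exists for large $\kappa$, is a peak, and tends to $0$ as $\kappa\to\infty$. It is therefore eventually different from the peaks in 1 and 2.

Only finitely many peaks are involved, so one $\kappa$ serves all of them and all $b$. The number of peaks of $S'_b$ is at least
$$\left(\tbinom{q-1}{b}-1\right)+\left(\tbinom{q-1}{b-1}-1\right)+1=\tbinom qb-1.$$
Translating the interval completes the induction. $\square$

**Proof of Theorem 4.1**
Apply Lemma 4.2 with $q=n-p$. Select $\binom qb-1$ peaks of $S_b$, each with a corresponding $\tau$. Adding the same function $\alpha-\rho x$ to every $\varphi_i$ preserves the peaks and raises each $\tau$ by $b\rho$. Taking first $\rho$ and then $\alpha$ large, we may assume that all $\varphi_i$ are strictly decreasing and positive, and that every $\tau$ is at least $1$. Continue the last linear piece of each $\varphi_i$ beyond $Z$ until it reaches zero.

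On the real line, place $v_i$ at $-(i-1)$ for $i\le q$, and place $v_{q+1}$ at $Z$. For $i\le q$ put
$$l_i=i-1,\qquad w_i=\varphi_i(0),\qquad f_i(t)=\varphi_i(t-l_i)/\varphi_i(0)\quad(l_i\le t\le u_i),$$
where $u_i-l_i$ is the zero of $\varphi_i$. Let $\bar w=\max_{i\le q}w_i$, and give $v_{q+1}$ linear decay with $l_{q+1}=0$ and $u_{q+1}=w_{q+1}=\bar w+Z$.

On $[0,Z]$ we then have $c_i=\varphi_i$ for $i\le q$, while $c_{q+1}(x)=\bar w+x$ is the largest coverage. For
$$\lambda=(\underbrace{1,\dots,1}_{b},\underbrace{0,\dots,0}_{q-b},\tau),$$
the single-facility objective on $[0,Z]$ is $S_b(x)+\tau x+\tau\bar w$. For $x<0$, no node has higher coverage than at $x=0$.

Each selected peak is therefore the unique optimal location for a vector whose only descent is $b$. This proves the case $p=1$. For $p\ge2$, apply Lemma 4.1 at $v_{q+1}$. $\square$

Since $\binom nb\le n^p\binom{n-p}b$ and $m\le n^2$, Theorems 2.1 and 4.1 give the following result. For $b\ge n-p$, its lower bound is trivial because $\binom nb\le n^p$.

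**Corollary 4.1** *Fix $p$. Over all networks with $n$ nodes and continuous convex decay functions, the worst-case size of a smallest dominating set for $\Lambda^{\{b\}}$ is $\binom nb$, up to a factor polynomial in $n$. For $b=\lfloor n/2\rfloor$, it is $2^n$ up to such a factor.*

The exponential growth thus occurs with one facility and one descent, whereas the bound in [12] needs many facilities. For $b=\lfloor n/2\rfloor$, our convex functions consist of exponentially many linear segments. By Theorems 3.1 and 3.2, this is unavoidable for piecewise linear examples.

### 4.2 Non-convex Decay Functions and Negative Modeling Weights

**Theorem 4.2** *Let $f$ be a left-continuous decay function that is twice continuously differentiable near some $t_0>0$, with $f''(t_0)<0$. For every $p\ge1$ there is a tree network, with decay function $f$ at all nodes, on which every dominating set for the nonnegative non-decreasing modeling vectors contains a subedge of positive length.*

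**Proof**
After increasing $t_0$ slightly, we may assume $f'(t_0)<0$, and hence $f(t_0)>0$. Choose $0<\delta<t_0$ such that $f'<0$ and $f''<0$ on a neighborhood of $[t_0-\delta,t_0+\delta]$, and such that $f(t_0-\delta)<2f(t_0+\delta)$. Put $s=t_0-\delta$.

Take a central edge $[-\delta,\delta]$ whose end nodes have weight zero. Attach $4\nu$ leaves of weight $1$ to its left end and $\nu$ leaves of weight $2$ to its right end, all by edges of length $s$. Let $\lambda=(1,\dots,1,\tau,\dots,\tau)$, where the last $\nu$ entries equal $\tau\in[1,3]$.

Move a single facility from an end of the central edge a distance $z\in(0,s]$ toward one of its leaves, of weight $w$. That leaf gains coverage, at least $\nu-1$ leaves of the same weight lose coverage, and no other node gains. By (1), the objective changes by at most
$$3w\,[f(s-z)-f(s)]-(\nu-1)\,w\,[f(s)-f(s+z)].$$
The second bracket is positive and non-decreasing in $z$, the first is at most $1$, and their ratio tends to $1$ as $z\to0$. The ratio of the first to the second is therefore bounded on $(0,s]$. For large $\nu$ the change is negative for all $z$, so every optimal location lies on the central edge.

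On that edge, the right leaves have the $\nu$ largest coverages, and
$$g(x)=4\nu f(t_0+x)+2\tau\nu f(t_0-x)$$
is strictly concave. For each $\xi$ sufficiently close to $0$, the number
$$\tau=\frac{2f'(t_0+\xi)}{f'(t_0-\xi)}$$
lies in $[1,3]$ and gives $g'(\xi)=0$. So $\xi$ is the unique optimal location for this $\tau$, and it must belong to every dominating set. Lemma 4.1 extends the conclusion to $p\ge2$. $\square$

**Corollary 4.2** *Fix $p\ge1$. Let $\mathcal F$ be a class of left-continuous decay functions, each twice continuously differentiable outside a finite set. Every instance with decay functions from $\mathcal F$ has an FDS for the nonnegative modeling vectors if and only if every member of $\mathcal F$ is piecewise convex.*

**Proof**
Sufficiency is Theorem 2.1. If $f\in\mathcal F$ is not piecewise convex, then $f''$ is negative somewhere outside the exceptional set, and Theorem 4.2 applies. $\square$

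The assumption $\lambda\ge0$ cannot be dropped from Theorem 2.1 either.

**Example 4.1** *Take $p=1$, a single edge $[0,1]$, unit weights, and $f_1(t)=f_2(t)=(1-t)^2$ on $[0,1]$. Let $\lambda=(-1,-\tau)$ with $0<\tau<1$. The objective is symmetric about $1/2$ and equals $-x^2-\tau(1-x)^2$ for $x\le1/2$. Its only maximizers are $\tau/(1+\tau)$ and $1/(1+\tau)$, so no finite set is dominating for all these vectors.*

## 5 Summary

For nonnegative modeling vectors, the multi-facility OGCLP has an FDS whenever its decay functions are left-continuous and piecewise convex. Among left-continuous, piecewise twice continuously differentiable functions, no larger class has this property. For tame families, an explicit FDS has polynomial size as soon as the number of facilities or the number of descents is bounded. For general continuous convex decay, fixed $p$ and one descent at position $b$, the worst-case size is $\binom nb$ up to a polynomial factor.

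Two questions remain open here. We do not know whether the factor $M(\Delta)$ in Theorem 2.1 has the right order for several descents; in particular, $2^{O(n)}$ points might suffice for fixed $p$ and all nonnegative vectors. Also, our bounds concern the number of candidate sites. The cost of computing them depends on how the decay functions are represented and requires a separate analysis.
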